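# A Short Geometric Proof of the Shortest-Path Reduction for the Departure Time and Speed Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a result of Franceschetti, Honhon, Laporte and Van Woensel: the Departure Time and Speed Optimization Problem (DSOP) under traffic congestion reduces to a shortest path problem. The model has a fixed route with $n$ customers and positive arc lengths, hard time windows, one initial period of congestion, a cubic fuel rate, and speed limits that admit the two cost-minimizing speeds. If the clock is stopped during services, the end of congestion becomes a staircase that every schedule crosses. The optimal cost before the crossing is explicit, and the part after it can be pulled taut. One construction covers both driver wage policies. It has at most $2n+2$ nodes and gives an optimal schedule in $O(n^2)$ arithmetic operations, once four speed values are computed.

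**Keywords:** Speed optimization, traffic congestion, shortest path, taut string.

## 1 Introduction

Choosing speeds on a fixed route is a basic subproblem of fuel-aware routing. It was studied for ships by Fagerholt et al. (2010) and Hvattum et al. (2013), and for road vehicles, with wages added to the objective, by Demir et al. (2012) and Kramer et al. (2015). Without congestion the problem is convex. Kramer et al. (2015) solve it in quadratic time with a free departure time, and Schoot Uiterkamp et al. (2020) solve the vessel version in $O(n\log n)$ time. Franceschetti et al. (2013) added an initial period of congestion and gave a heuristic for the resulting problem, the DSOP. Franceschetti et al. (2016, 2018) then reduced the DSOP to a shortest path problem, which solves it in polynomial time. We know of no other proof of this result. Their 2016 report, which is the version we have examined, uses seven propositions and two lemmas. It relocates waiting times by exchange arguments, identifies a pivot customer, analyzes a single arc case by case, and builds one network for each wage policy.

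In this paper we prove the reduction by cutting each schedule where congestion ends. Before the cut the speed is imposed, so only the starting time matters. After the cut there is no congestion, so the schedule can be straightened. The two wage policies differ in one coefficient, and no pivot customer or effective time window is needed. The proof is self-contained and also gives a quadratic operation count.

Several ingredients are known. The straightening is the string argument of Dantzig (1971) and Veinott (1971), and the network is a visibility graph, as in Lozano-Pérez and Wesley (1979). Nodes at time window limits appear in Fukasawa et al. (2016) and in Franceschetti et al. (2016). The latter also subtract service times along a segment and identify the four speeds used below. Kramer et al. (2015) absorb waiting into a convex arc cost, and our latest starting time is akin to the forward time slack of Savelsbergh (1992). Our contribution is the cut along the staircase and the proof that it makes possible.

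The model is described in §2. In §3 we analyze the two sides of the cut, and in §4 we build the network and state the theorem. An example follows in §5 and conclusions in §6. Appendix A computes the link lengths, and Appendix B contains the proofs.

## 2 Model

A vehicle visits locations $0,1,\dots,n+1$ in this order, where $0$ and $n+1$ are the depot. Arc $i$ joins $i$ to $i+1$ and has length $d_i>0$. For $i\le n$, service at $i$ lasts $h_i\ge0$ and starts at a time $s_i\in[l_i,u_i]$. Here $u_i$ may be infinite, $l_0=0$ and $u_0=\infty$. We treat the end of the trip as an instantaneous service at time $s_{n+1}$, with $l_{n+1}=-\infty$ and $u_{n+1}=\infty$.

The vehicle may wait at locations, before or after service, but not on arcs. Waiting at $n+1$ is harmless, since deleting it never raises the cost. Until time $a$ the vehicle drives at the congestion speed $v_{con}>0$. Afterwards it drives on arc $i$ at a chosen free-flow speed $v_i\in[v^{min},v^{max}]$.

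### 2.1 Objective function

Driving one unit of distance at speed $v$ has emissions cost $A+f(v)$, where
$$f(v)=B/v+Cv^2,\qquad A\ge0,\quad B,C>0.$$
The labor cost is $Ds_{n+1}-\delta s_0$, where $D\ge0$ is the wage rate. Under the *early policy* pay starts at time zero, and $\delta=0$. Under the *late policy* it starts at $s_0$, and $\delta=D$. The DSOP asks for a feasible schedule of least total cost.

### 2.2 Important speed values

Let
$$\underline v=\Big(\frac{B}{2C}\Big)^{1/3},\qquad \overline v=\Big(\frac{B+D}{2C}\Big)^{1/3}.$$
The function $f$ decreases up to $\underline v$ and increases afterwards, and $f(\underline v)=3C\underline v^2$. As in Franceschetti et al. (2016), we assume $v^{min}\le\underline v$ and $\overline v\le v^{max}<\infty$.

### 2.3 Stopping the clock

Put $x_i=\sum_{j<i}d_j$ and $H_i=\sum_{j<i}h_j$. We measure time on a clock that stops during services. A schedule then traces a continuous nondecreasing curve in the plane of position $x$ and clock time $t$. We write $x(Q)$ and $t(Q)$ for the coordinates of a point $Q$.

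Service $i$ takes place at the point $P_i=(x_i,t_i)$, where $t_i=s_i-H_i$. It respects its window when $P_i$ lies in *gate* $i$, the set
$$\{x_i\}\times[l_i',u_i'],\qquad l_i'=l_i-H_i,\quad u_i'=u_i-H_i.$$
The finite endpoints of gates $1,\dots,n$ are called *corners*.

On arc $i$, congestion ends at clock time $a_i=a-H_{i+1}$. Thus $a_0\ge a_1\ge\dots\ge a_n$, and we set $a_{-1}=\infty$. From now on we omit the constant $Ax_{n+1}+DH_{n+1}$ from the cost. Emissions are then charged at rate $f$, and labor costs $Dt_{n+1}-\delta t_0$.

## 3 Structural Results

The end of congestion is a descending staircase. For $0\le k\le n$, its step $S_k$ consists of a vertical *riser* and a horizontal *tread*:
$$S_k=\big(\{x_k\}\times[a_k,a_{k-1}]\big)\ \cup\ \big([x_k,x_{k+1}]\times\{a_k\}\big).$$
The last step is the riser $S_{n+1}=\{x_{n+1}\}\times(-\infty,a_n]$.

Let $Q\in S_k$. A *head* for $(k,Q)$ is a partial schedule that performs services $0,\dots,k$ within their windows and ends at $Q$. A *tail* starts at $Q$ and performs the remaining services within their windows. If $k=n+1$, we require $P_{n+1}=Q$, and the tail is empty. Each part pays for its own emissions. The term $-\delta t_0$ is charged to the head and the term $Dt_{n+1}$ to the tail.

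**Lemma 1.** *Every feasible schedule consists of a head and a tail for some $(k,Q)$. All driving in a head is in congestion, and all driving in a tail is in free flow.*

Consequently, any head and any tail for the same pair $(k,Q)$ combine into a feasible schedule, and the two can be optimized separately.

We begin with the head. The quantity $\sigma(x,t)=t-x/v_{con}$ stays constant while the vehicle drives in congestion and grows while it waits. Define
$$e_i=l_i'-\frac{x_i}{v_{con}},\qquad m_i=u_i'-\frac{x_i}{v_{con}},\qquad E_k=\max_{i\le k}e_i,\qquad M_k=\min_{i\le k}m_i.$$
Call $(k,Q)$ *admissible* if $Q\in S_k$, $\sigma(Q)\ge E_k$, and $E_i\le m_i$ for all $i\le k$.

**Lemma 2.** *A head for $(k,Q)$ exists if and only if $(k,Q)$ is admissible. Its least cost is then*
$$G_k(Q)=f(v_{con})\,x(Q)-\delta\min\{\sigma(Q),M_k\}.$$

This is the only formula through which the wage policy enters the network.

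We turn to the tail. Let $K=\{(d,t):0\le d\le v^{max}t\}$. For $(d,t)\in K$, the cheapest way to cover distance $d$ in free flow within time $t$ is to drive at speed
$$w(d,t)=\max\{d/t,\underline v\}$$
and wait for the remaining time, with the convention $w(0,0)=\underline v$. The emissions cost is $F(d,t)=d\,f(w(d,t))$.

**Lemma 3.** *Let $L_w(d,t)=3Cw^2d+(B-2Cw^3)t$. On $K$ we have*
$$F=\max_{\underline v\le w\le v^{max}}L_w,$$
*and the maximum is attained at $w(d,t)$. Hence $F$ is continuous, convex, positively homogeneous and subadditive.*

A *chain* from $(k,Q)$ is a sequence $R_k=Q,R_{k+1},\dots,R_{n+1}$ in which $R_i$ lies in gate $i$ for $i>k$ and every *leg* $R_{i+1}-R_i$ lies in $K$. Its cost is
$$\sum_{i=k}^{n}F(R_{i+1}-R_i)+D\,t(R_{n+1}).$$
By the definition of $F$, the service points of a tail form a chain of no greater cost. Conversely, a chain gives a tail of equal cost: drive each leg $(d,t)$ at speed $w(d,t)$ and wait at the location where it ends.

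Call a chain *taut* if it satisfies two conditions:

- for $k<i\le n$, the point $R_i$ is a corner or lies on the segment $[R_{i-1},R_{i+1}]$;
- its last leg, if there is one, is a nonnegative multiple of $(\overline v,1)$.

**Lemma 4.** *For every chain from $(k,Q)$ there is a taut chain from $(k,Q)$ of no greater cost.*

A taut chain runs straight from corner to corner and finishes at speed $\overline v$. These straight stretches are the links of the network.

## 4 Shortest Path Formulation

The nodes are a source $o$, a sink $z$, and the corners. Let $R$ be a point *of index $k$*, meaning a corner of gate $k$ or a point of $S_k$.

- $R$ *sees* a corner $P$ of gate $j>k$ if $P-R\in K$ and the segment $[R,P]$ meets gates $k+1,\dots,j-1$. We then put $c(R,P)=F(P-R)$.
- $R$ *sees* $z$ if the ray from $R$ in direction $(\overline v,1)$ meets gates $k+1,\dots,n$. We then put $c(R,z)=D\,t(R)+3C\overline v^2(x_{n+1}-x(R))$.

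Each corner $R$ has a link of length $c(R,P)$ to every node $P$ that it sees. The source has a link to each node $P\ne o$ that is seen from some admissible pair, with length
$$c(o,P)=\min\{G_k(Q)+c(Q,P):\ (k,Q)\text{ is admissible and }Q\text{ sees }P\}.\tag{1}$$
Appendix A shows that this minimum is attained and evaluates it in closed form. Links run toward higher indices, so the network is acyclic and negative lengths cause no difficulty.

**Theorem 1.** *Consider the DSOP of §2 under either wage policy.*

*(i) The problem is feasible if and only if the network, which has at most $2n+2$ nodes, contains an $o$–$z$ path. In that case an optimal schedule exists, and its total cost is $Ax_{n+1}+DH_{n+1}$ plus the length of a shortest such path.*

*(ii) A shortest path yields an optimal schedule in which the free-flow speed changes only at customers whose service starts at a window limit. Any free-flow driving on the last arc is at speed $\overline v$.*

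*(iii) The network, the path and the schedule can be computed with $O(n^2)$ arithmetic operations and comparisons, after two cube roots and two square roots have been taken.*

## 5 Numerical illustration

Take $n=2$, $(d_0,d_1,d_2)=(1,6,2)$, $(h_0,h_1,h_2)=(0,4,0)$, and customer windows $[0,\infty)$ and $[0,14]$. Let $a=12$, $v_{con}=1/2$, $[v^{min},v^{max}]=[1,4]$ and $(A,B,C,D)=(0,2,1,14)$. Then $\underline v=1$, $\overline v=2$, and the omitted constant is $56$.

The only corner reachable from $o$ is $P=(7,10)$, and $c(P,z)=164$. Only step $S_1$ contributes to (1). The table gives the link lengths and the minimizing points $Q$.

| Policy | $c(o,P)$ | $c(o,z)$ | Shortest path | Total cost |
|---|---|---|---|---|
| Early | $27.75$ at $(4,8)$ | $189$ at $(4,8)$ | $o,z$ | $245$ |
| Late | $-21.75$ at $(1,8)$ | $168.75$ at $(3,8)$ | $o,P,z$ | $198.25$ |

Under the early policy the vehicle leaves at time $0$, is at position $4$ when congestion ends, and continues at speed $2$. Under the late policy it leaves at time $6$ and completes the first service exactly when congestion ends. It then drives at speed $3$ to customer 2 and returns at speed $2$.

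The second schedule shows why we evaluate the first link along the staircase. Franceschetti et al. (2016, Lemma 1 and the discussion after Proposition 3) merge the initial segment into one arc and subtract the intermediate service times from the deadline. Here that gives an arc of length $7$ to be covered by time $10$, which is impossible in congestion, although the segment is feasible. Subtracting a service time must also shift the end of congestion, and the risers record this shift. This remark concerns the report; we have not checked it against the journal version.

## 6 Conclusions

We have reproved the shortest-path reduction for the DSOP with one initial period of congestion. Each schedule is cut at a staircase, its head is priced by a formula, and its tail is pulled taut. The argument treats both wage policies at once and gives a quadratic algorithm. It uses the fact that congestion precedes free flow, and we make no claim about several congestion periods.

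## A Computing the link lengths

Let $R=(x,t)$ have index $k$, and let $P=(x_j,\tau)$ be a corner of gate $j>k$. Put
$$\alpha_k=\max\Big\{\frac1{v^{max}},\ \max_{k<i<j}\frac{\tau-u_i'}{x_j-x_i}\Big\},\qquad \beta_k=\min_{k<i<j}\frac{\tau-l_i'}{x_j-x_i}.$$
Comparing slopes shows that $R$ sees $P$ exactly when
$$\alpha_k(x_j-x)\le\tau-t\le\beta_k(x_j-x),\tag{2}$$
where the second inequality is dropped if $k=j-1$. Likewise, $R$ sees $z$ exactly when
$$\max_{k<i\le n}\Big(l_i'-\frac{x_i}{\overline v}\Big)\le t-\frac{x}{\overline v}\le\min_{k<i\le n}\Big(u_i'-\frac{x_i}{\overline v}\Big).\tag{3}$$
An empty maximum is $-\infty$ and an empty minimum is $+\infty$.

Now fix $P$ and $k$ in (1). The constraints on $Q$ are linear, so they select a closed interval of the riser and one of the tread. Split these intervals at $\sigma(Q)=M_k$ and discard empty parts. This leaves at most four closed intervals, which we call *pieces*. On each piece,
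$$G_k(Q)=f(v_{con})\,x(Q)-\lambda\,\sigma(Q)+\text{constant},$$
with $\lambda=\delta$ where $\sigma\le M_k$, and $\lambda=0$ where $\sigma\ge M_k$. Assign to the piece the target speed
$$w^*=\Big(\frac{B+\lambda}{2C}\Big)^{1/3}\ \text{ on a riser},\qquad w^*=\Big(\frac{B+\lambda+Cv_{con}^3}{3Cv_{con}}\Big)^{1/2}\ \text{ on a tread}.$$
Since $\lambda\in\{0,D\}$, there are at most four target speeds. They are the speeds $\underline v,\overline v,\hat v,\tilde v$ of Franceschetti et al. (2016).

**Proposition 1.** *Consider the function $\Phi(Q)=G_k(Q)+c(Q,P)$ on one piece.*

*(i) If $P=z$, then $\Phi$ is minimized at a finite endpoint of the piece.*

*(ii) If $P$ is a corner, let $Q^\circ$ be the point on the line of the riser or tread for which $P-Q^\circ$ is a multiple of $(w^*,1)$. Then $\Phi$ is minimized at the point $Q^*$ of the piece nearest to $Q^\circ$.*

## B Proofs

### B.1 Lemma 1

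*Proof.* If $t_{n+1}\le a_n$, take $k=n+1$ and $Q=P_{n+1}$. Otherwise let $k$ be the least index with $t_{k+1}>a_k$, so that $t_k\le a_{k-1}$. If $t_k\ge a_k$, then $Q=P_k$ lies on the riser of $S_k$. If $t_k<a_k$, the curve reaches clock time $a_k$ between $P_k$ and $P_{k+1}$, at a point $Q$ of the tread.

Now let $Q$ be any point of $S_k$. Before $Q$, the clock on an arc $i<k$ is at most $t(Q)\le a_{k-1}\le a_i$. A head drives on arc $k$ only if $Q$ is on the tread, and then the clock is at most $a_k$. After $Q$, the clock on an arc $i\ge k$ is at least $t(Q)\ge a_k\ge a_i$. ∎

### B.2 Lemma 2

*Proof.* By Lemma 1, every head has emissions cost $f(v_{con})x(Q)$, and the values $\sigma_i=\sigma(P_i)$ satisfy
$$t_0=\sigma_0\le\dots\le\sigma_k\le\sigma(Q),\qquad e_i\le\sigma_i\le m_i.\tag{4}$$
Hence $(k,Q)$ is admissible and $t_0\le\min\{\sigma(Q),M_k\}$.

Conversely, if $(k,Q)$ is admissible, then $\sigma_i=\min\{\sigma(Q),m_i,\dots,m_k\}$ satisfies (4), with $\sigma_0=\min\{\sigma(Q),M_k\}$. Start at time $\sigma_0$ and drive at $v_{con}$. Wait $\sigma_{i+1}-\sigma_i$ after service $i<k$, and $\sigma(Q)-\sigma_k$ after service $k$. The last wait is zero if $k=n+1$. This curve ends at $Q$, so the inequalities in B.1 place all its driving in congestion. It is therefore a head, of cost $G_k(Q)$. ∎

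### B.3 Lemma 3

*Proof.* The derivative of $L_w(d,t)$ in $w$ is $6Cw(d-wt)$, so the maximum is attained at $w=w(d,t)$. At this value either $B=2Cw^3$ or $t=d/w$, and in both cases $L_w(d,t)=d\,f(w)$. A maximum of linear functions with coefficients in a compact set has the four stated properties. ∎

### B.4 Lemma 4

*Proof.* Give a leg $(d,t)$ the length $\big(d^2+(\overline vt-d)^2\big)^{1/2}$, which is a Euclidean norm in sheared coordinates. The chains from $(k,Q)$ that cost no more than the given one form a nonempty closed set. Total length is continuous and has bounded sublevel sets, so this set contains a shortest chain. We show that it is taut.

Let $i>k$ be such that $R_i$ is not a corner. Then $R_i$ is interior to its gate. Define a point $R_i^*$ with abscissa $x_i$ as follows.

- If $i\le n$, take $R_i^*$ on the segment $[R_{i-1},R_{i+1}]$, which is not vertical.
- If $i=n+1$, take $R_i^*$ on the ray from $R_n$ in direction $(\overline v,1)$.

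Replace $R_i$ by $R_i^*$, ignoring gate $i$ for the moment. The legs stay in the convex cone $K$, and the cost does not increase. For $i\le n$ this follows from the subadditivity and homogeneity of $F$. For $i=n+1$ it follows from
$$F(d,t)+Dt\ \ge\ L_{\overline v}(d,t)+Dt\ =\ 3C\overline v^2d,\tag{5}$$
which holds with equality at $t=d/\overline v$. If $R_i\ne R_i^*$, the length strictly decreases, by the triangle inequality when $i\le n$ and by the definition of the norm when $i=n+1$.

Cost and length are convex. A small move from $R_i$ toward $R_i^*$ would therefore also shorten the chain at no extra cost, and it would stay inside the gate. This contradicts minimality, so $R_i=R_i^*$. ∎

### B.5 Proposition 1

*Proof.* (i) Here $\Phi$ is affine. Pieces of treads are bounded. On a riser, $\Phi$ has slope $D-\lambda\ge0$, and the piece has a lowest point because $\sigma(Q)\ge E_k\ge0$.

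(ii) Write $P-Q^*=(d,t)$. If $t=0$, then $d=0$, so the piece lies on a tread at the height of $P$ and is a single point. Assume $t>0$ and put $w=w(d,t)$.

Take $Q=Q^*+(\Delta x,\Delta t)$ in the piece. Lemma 3 gives $F(P-Q)\ge L_w(P-Q)$, with equality at $Q^*$. Therefore
$$\Phi(Q)-\Phi(Q^*)\ \ge\ \Big(f(v_{con})+\frac{\lambda}{v_{con}}-3Cw^2\Big)\Delta x+\big(2Cw^3-B-\lambda\big)\Delta t.$$
The right side equals $2C(w^3-w^{*3})\Delta t$ on a riser and $3C(w^{*2}-w^2)\Delta x$ on a tread. In both cases $w^*\ge\underline v$; on a tread this is because $3Cw^{*2}\ge f(v_{con})\ge3C\underline v^2$.

If $w>w^*$, then $d/t>w^*$, so $Q^\circ$ lies below $Q^*$ on a riser and to its right on a tread. As $Q^*$ is the nearest point of the piece, $\Delta t\ge0$ or $\Delta x\le0$, respectively. If $w<w^*$, then $d/t<w^*$ and these signs are reversed. If $w=w^*$, the right side vanishes. In every case $\Phi(Q)\ge\Phi(Q^*)$. ∎

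### B.6 Theorem 1

*Proof.* Take a feasible schedule and split it at $(k,Q)$ by Lemma 1. By Lemma 2, the pair is admissible and the head costs at least $G_k(Q)$. By Lemma 4, the tail costs at least as much as some taut chain.

List $Q$, the corners among $R_{k+1},\dots,R_n$, and $z$, in this order. The chain is straight between consecutive entries, and its last stretch has direction $(\overline v,1)$. Thus each entry sees the next. By homogeneity and the equality case of (5), the cost of the chain is the sum of the corresponding values of $c$. Replacing $Q$ by $o$ and using (1), we obtain an $o$–$z$ path whose length is at most the cost of the schedule.

Conversely, take an $o$–$z$ path, and let $(k,Q)$ attain (1) for its first link. Lemma 2 gives a head of cost $G_k(Q)$. The segments and the final ray of the path, started at $Q$, meet gates $k+1,\dots,n+1$ in a chain, and this chain gives a tail. Together they form a feasible schedule whose cost equals the length of the path. There are finitely many paths, so (i) follows. In this schedule all nonzero legs of one link are driven at the same speed, which is $\overline v$ for the last link. This proves (ii).

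For (iii), compute the $E_k$, the $M_k$ and the conditions $E_i\le m_i$ once. For each node $P\ne o$, scan $k$ downward. The bounds in (2) and (3) are running maxima and minima, so each is updated in constant time. For each $k$, they decide the links to $P$ from the corners of gate $k$. They also give the at most four pieces of $S_k$, which Proposition 1 handles in constant time. The only roots needed are the four target speeds. The network is thus built with $O(n^2)$ operations. It is acyclic, so one pass over its links finds a shortest path, and the construction above recovers the schedule with $O(n)$ further operations. ∎

## References

G.B. Dantzig. A control problem of Bellman. *Management Science*, 17(9):542–546, 1971.

E. Demir, T. Bektaş, and G. Laporte. An adaptive large neighborhood search heuristic for the pollution-routing problem. *European Journal of Operational Research*, 223(2):346–359, 2012.

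K. Fagerholt, G. Laporte, and I. Norstad. Reducing fuel emissions by optimizing speed on shipping routes. *Journal of the Operational Research Society*, 61(3):523–529, 2010.

A. Franceschetti, D. Honhon, T. Van Woensel, T. Bektaş, and G. Laporte. The time-dependent pollution-routing problem. *Transportation Research Part B*, 56:265–293, 2013.

A. Franceschetti, D. Honhon, G. Laporte, and T. Van Woensel. A shortest-path algorithm for the departure time and speed optimization problem. Report CIRRELT-2016-64, 2016. Journal version: *Transportation Science*, 52(4):756–768, 2018.

R. Fukasawa, Q. He, F. Santos, and Y. Song. A joint routing and speed optimization problem. arXiv:1602.08508, 2016.

L.M. Hvattum, I. Norstad, K. Fagerholt, and G. Laporte. Analysis of an exact algorithm for the vessel speed optimization problem. *Networks*, 62(2):132–135, 2013.

R. Kramer, N. Maculan, A. Subramanian, and T. Vidal. A speed and departure time optimization algorithm for the pollution-routing problem. *European Journal of Operational Research*, 247(3):782–787, 2015.

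T. Lozano-Pérez and M.A. Wesley. An algorithm for planning collision-free paths among polyhedral obstacles. *Communications of the ACM*, 22(10):560–570, 1979.

M.W.P. Savelsbergh. The vehicle routing problem with time windows: Minimizing route duration. *ORSA Journal on Computing*, 4(2):146–154, 1992.

M.H.H. Schoot Uiterkamp, M.E.T. Gerards, and J.L. Hurink. On a reduction for a class of resource allocation problems. arXiv:2008.11829, 2020.

A.F. Veinott, Jr. Least $d$-majorized network flows with inventory and statistical applications. *Management Science*, 17(9):547–567, 1971.
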